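\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An approximation scheme for rank-one binary matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beckerleg and Thompson showed that a linear program approximates a partially observed binary matrix by a single tile with at most twice the optimal error. We improve this factor. Let $\bA$ be an arbitrary binary matrix with $\|\bA\|_0$ ones, whose entries are observed independently with probability $\rho$. We give a polynomial-time algorithm whose expected approximation ratio is at most $1+\epsilon$ for every $\rho$ outside a window around $\|\bA\|_0^{-1/2}$, the multiplicative width of which depends only on $\epsilon$. Inside the window the problem contains maximum independent set on sparse random graphs. Even there, the expected ratio is at most $2-c_0$ for an absolute constant $c_0>0$. For an arbitrary sampling pattern with at most $\Delta$ observed zeros per row we obtain the ratio $2-(2-o(1))\ln\ln\Delta/\ln\Delta$, whose second term is Unique-Games-hard to improve.
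\end{abstract}

\maketitle

\section{Introduction}

\subsection{Binary matrix completion}

Many databases record yes-or-no information, such as whether a customer liked a product, and most of their entries are unknown. Binary matrix completion describes the known entries by a few \emph{tiles}, a tile being the product $S\times T$ of a set of rows and a set of columns. The TBMC algorithm of Beckerleg and Thompson \cite{BT}, which builds on PROXIMUS \cite{KGR}, does so recursively. Its basic step is the following problem: given the entries of $\bA\in\{0,1\}^{m\times n}$ in a set $\Omega$, find
\begin{equation}\label{eq:problem}
\OPT=\min_{\mathbf u\in\{0,1\}^m,\ \mathbf v\in\{0,1\}^n}\ \sum_{(i,j)\in\Omega}(A_{ij}-u_iv_j)^2 .
\end{equation}
We write $\cR$ for the error of a computed tile divided by $\OPT$, with $\cR=1$ if both vanish.

\subsection{Approximating the best tile}

Problem \eqref{eq:problem} is NP-hard even when nothing is missing \cite{GV}. For that case a $2$-approximation was given in \cite{SJY}, a $(1+O(\OPT/\|\bA\|_0))$-approximation in \cite{BKW}, and approximation schemes in \cite{Ban,Fomin}. Here $\|\bA\|_0$ is the number of ones in $\bA$. Integer programming methods which allow missing entries are developed in \cite{KGH}.

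With missing entries, the best polynomial-time guarantee that we know of is Theorem~1 of \cite{BT}: a linear program (LP) achieves $\cR\le2$ for every $\Omega$. That analysis is tight even under full observation (Section~\ref{sec:sharp}), so a better bound needs a different algorithm.

\subsection{Our contribution and related work}

Our main result concerns the usual sampling model, in which each entry is observed independently with a known probability $\rho$. The matrix is fixed before the sample is drawn, but is otherwise arbitrary. We assume no planted tile, noise model or incoherence. The relevant parameter turns out to be
\[
\kappa=\rho^2\|\bA\|_0 .
\]
We prove the following.
\begin{itemize}
\item For each fixed $\epsilon\in(0,\frac12]$, the polynomial-time algorithm ROBC (\emph{Rank-One Binary Completion}, Section~\ref{sec:alg}) always has $\cR\le2$, and has $\E\cR\le1+\epsilon$ unless $\epsilon/8<\kappa<\epsilon^{-O(1)}$ (Theorem~\ref{thm:main}). There is no additive error and no logarithmic oversampling.
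\item For every $\bA$ and every $\rho$ it has $\E\cR\le2-c_0$, where $c_0>0$ is an absolute constant (Theorem~\ref{thm:main}).
\item For every sampling pattern with at most $\Delta$ observed zeros per row, one of its subroutines has expected ratio $2-(2-o(1))\ln\ln\Delta/\ln\Delta$ (Theorem~\ref{thm:worst}). There is a matching hardness result (Theorem~\ref{thm:hard}).
\end{itemize}

Several ingredients are borrowed. Half-integrality and persistency of our LP are classical \cite{NT,HHS}. The semidefinite rounding adapts Halperin's vertex cover algorithm \cite{Halperin}, which rests on \cite{KMS}. Small and large optima are treated separately, as Karpinski and Schudy do for dense instances \cite{KS}. The leave-one-out argument is modelled on the sampling lemma of \cite{Clarkson,GW}; what we add is a bound in terms of the optimal value instead of the dimension. Grothendieck's inequality was used for additive approximation in \cite{AN,CCF}, enumeration in a leading eigenspace in \cite{ABS}, and column co-occurrences for very sparse rows in \cite{CLV}. Randomly subsampled instances of correlation clustering are studied in \cite{Rao}.

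\subsection{Relation to graph-theoretic problems}

When $\bA$ is an identity matrix, \eqref{eq:problem} is minimum vertex cover in a graph determined by $\Omega$. This accounts for both restrictions in our results. An adversarial pattern can encode any graph, which rules out a constant improvement on $2$ (Section~\ref{sec:sharp}). A random pattern with constant $\kappa$ encodes a sparse random graph, for which no approximation scheme is known (Section~\ref{sec:window}).

\section{The ROBC algorithm}\label{sec:alg}

The algorithm returns the best of several candidate tiles. Let $\Omega_1$ and $\Omega_0$ be the sets of observed ones and zeros. A \emph{line} is a row or a column, and it is \emph{live} if it contains an observed one. If $S\times T$ contains $e_1(S,T)$ observed ones and $e_0(S,T)$ observed zeros, its error is $|\Omega_1|-e_1(S,T)+e_0(S,T)$. We write $y_+=\max(y,0)$.

\subsection{A half-integral linear program}\label{sec:lp}

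For a vector $x\in[0,1]^{m+n}$ indexed by lines, and a position $e=(i,j)$, put
\[
\ell_e(x)=\begin{cases}1-\min(x_i,x_j)&\text{if }A_{ij}=1,\\ (x_i+x_j-1)_+&\text{if }A_{ij}=0,\end{cases}
\qquad L=L(\Omega)=\min_x\sum_{e\in\Omega}\ell_e(x).
\]
For binary $x$ the sum is the error of the corresponding tile, so $L\le\OPT$. Let $x=x(\Omega)$ be the lexicographically smallest minimiser, for a fixed order of the lines. Let $R_1,C_1$ be the rows and columns where $x$ equals $1$, and $R,C$ those where it equals $\frac12$. We call $R\cup C$ the \emph{core}. The next lemma is standard \cite{NT,HHS}, and we prove it for completeness.

\begin{lemma}\label{lem:lp}
(a) All coordinates of $x$ lie in $\{0,\frac12,1\}$, and $R_1\times C_1$ has error at most $2L$.
(b) Every line $a$ with $x_a>0$ is live, and $|R|,|C|\le2L$.
(c) Some optimal tile satisfies
\begin{equation}\label{eq:between}
R_1\subseteq S\subseteq R_1\cup R,\qquad C_1\subseteq T\subseteq C_1\cup C.
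\end{equation}
\end{lemma}

\begin{proof}
(a) Add $s$ to the coordinates in $(\frac12,1)$ and subtract $s$ from those in $(0,\frac12)$. Each $\ell_e$ is affine in $s$ near $0$, so small $s$ of either sign gives a minimiser. If any coordinate moved, one of these would be lexicographically smaller than $x$. Finally, every entry on which $R_1\times C_1$ errs has $\ell_e(x)\ge\frac12$.

(b) A line which is not live can be lowered to $0$ at no cost. Hence each core line contains an observed one, which contributes at least $\frac12$ to $L$.

(c) Let $y$ be an optimal binary vector. On the core put $y'=y$ and $x'=x$, and elsewhere put $y'=x$ and $x'=(x+y)/2$. We claim that
\[
\ell_e(y')+2\ell_e(x')\le\ell_e(y)+2\ell_e(x).
\]
If neither line of $e$ is in the core, this is convexity. If both are, or if one is and $x,y$ agree on the other, it is an equality. In the remaining case $x'=\frac12$ on both lines. For a one, the left side is then at most $2$ and the right side at least $2$. For a zero, the left side is at most the value of $x$ on the non-core line, which is $2\ell_e(x)$. Summing over $\Omega$ and using the optimality of $x$ shows that $y'$ is optimal.
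\end{proof}

\emph{Star rounding} works as follows. In each row of $R$, ignore all but one of the observed entries lying in columns of $C$. Then minimise the error on the remaining entries subject to \eqref{eq:between}. Each undecided row now interacts with at most one undecided column, so this can be done one column at a time. If $X$ entries are ignored, the resulting tile has error at most $\OPT+X$.

\subsection{Rounding a semidefinite program}\label{sec:sdp}

Take a unit vector $p_0$ and a unit vector $p_a$ for each line, and put
\[
b_a=\tfrac12\ip{p_0}{p_a},\qquad z_{ij}=\tfrac14(1+\ip{p_i}{p_j})+\tfrac12(b_i+b_j).
\]
We minimise $\sum_{\Omega_1}(1-z_{ij})+\sum_{\Omega_0}z_{ij}$ subject to
\begin{equation}\label{eq:sdp}
(b_i+b_j)_+\le z_{ij}\le\tfrac12+\min(b_i,b_j)\qquad\text{for }(i,j)\in\Omega.
\end{equation}
Tiles correspond to $p_a=\pm p_0$, so the minimum is at most $\OPT$.

Fix a small $\gamma>0$. An observed one is \emph{critical} if $z_{ij}\ge\frac12-\gamma$ and $\min(b_i,b_j)\le2\gamma$. A line containing a critical one is \emph{active}; by \eqref{eq:sdp} it has $b_a\ge-\gamma$. With $\overline\Phi$ the standard normal tail, define $\tau$ and $\zeta$ by
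\[
\overline\Phi\Big(\frac{\tau}{1-12\gamma}\Big)=14\cdot6^4\gamma,\qquad
\zeta(\gamma)=\exp\Big(-\frac{\tau^2}{4\gamma(1+\gamma)}\Big).
\]
As $\gamma\to0$ we have $\tau^2\sim2\ln(1/\gamma)$, and so $\zeta(\gamma)=\gamma^{(1+o(1))/(2\gamma)}$.

Draw standard Gaussian vectors $g_0,\dots,g_4$ and a uniform $\theta\in[0,\frac13]$, all independent. Let $I$ be the set of active lines $a$ which satisfy $\ip{g_k}{p_a}>0$ for $k=1,\dots,4$ and, if $b_a\le2\gamma$, also $\ip{g_0}{p_a}\ge\tau$. The \emph{$\gamma$-rounding} is the tile formed by the lines with $b_a>\theta$, together with $I$ if $\theta\ge\gamma$.

\subsection{Enumerating column sets}\label{sec:enum}

Fix $\delta\in(0,1)$ and put $\eta=\delta^3$. Let $c_j$ be the number of observed ones in column $j$. For a set $J$ of columns put
\[
d_J=1+\rho|J|,\qquad h_J=\lceil d_J/\eta\rceil+1 .
\]
In each row, mark the first $h_J$ observed ones lying in $J$, or all of them if there are fewer. Let $G_J$ be the $J\times J$ matrix with diagonal entries $\rho c_j$ whose $(j,j')$ entry, for $j\ne j'$, counts the rows in which both $j$ and $j'$ are marked.

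For a matrix $P$, let $\|P\|_{\pm}$ be the maximum of $z^TPz'$ over $z,z'\in[-1,1]^J$. Let $\|P\|_{G}$ be the maximum of $\sum P_{jj'}\ip{u_j}{u'_{j'}}$ over unit vectors. Grothendieck's inequality gives $\|P\|_\pm\le\|P\|_G\le2\|P\|_\pm$, see \cite{AN}.

The \emph{$\delta$-enumeration} sorts the columns by decreasing $c_j$ and does the following for each prefix $J$.
\begin{enumerate}
\item Minimise $\|G_J-Q\|_G$ over positive semidefinite $Q$ with $\operatorname{tr}Q\le\kappa$.
\item Let $v_1,\dots,v_k$ be orthonormal eigenvectors for the eigenvalues of $Q$ above $\eta\kappa$, so that $k\le1/\eta$. Give each $j\in J$ the label
\[
\big(1,\ c_j,\ \lfloor nv_{1j}/\eta\rfloor,\ \dots,\ \lfloor nv_{kj}/\eta\rfloor\big).
\]
\item For each vector which is the label sum of a subset of $J$, find one such subset $T$. List the tile $S\times T$, where $S$ consists of the rows with more observed ones than zeros in $T$.
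\end{enumerate}

\subsection{Statement of algorithm}

Given $\epsilon\in(0,\frac12]$, set
\begin{equation}\label{eq:par}
\begin{gathered}
\alpha=\frac\epsilon4,\qquad M=\frac{107}{\alpha},\qquad B=\frac{100M^2}{\alpha},\qquad \lambda_0=\Big(\frac{\alpha}{1000B^4}\Big)^2,\\
\delta(\epsilon)=\frac{\alpha\lambda_0}{50},\qquad \kappa_0(\epsilon)=4\cdot10^5\,\delta(\epsilon)^{-26}.
\end{gathered}
\end{equation}
These values have not been optimised. The absolute constant $\gamma_0$ below is fixed in the proof of Theorem~\ref{thm:main}.

\begin{algorithm}[H]
\caption{Rank-One Binary Completion (ROBC)}\label{alg}
\begin{algorithmic}[1]
\State Compute $x(\Omega)$. List $R_1\times C_1$ and the star roundings for $\bA$ and $\bA^T$.
\State List the tile formed by all live lines.
\State List a $\gamma_0$-rounding for the submatrix $(R_1\cup R)\times(C_1\cup C)$.
\State Run the $\delta$-enumeration on $\bA$ and $\bA^T$, for $\delta=\delta(\epsilon)$ and $\delta=\delta(\frac12)$.
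\State \Return the listed tile of least error.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm complexity}

The vector $x(\Omega)$ is found by solving $m+n+1$ linear programs. By duality, $\|P\|_G$ is the value of a semidefinite minimisation whose constraints are affine in $P$. Finding $Q$ is therefore a semidefinite program. There are $(mn/\eta)^{O(1/\eta)}$ label sums, and dynamic programming over the columns finds a subset for each. The total time is $(m+n)^{\epsilon^{-O(1)}}$. As is customary, we treat solutions of semidefinite programs and eigenvectors as exact.

\section{Approximation bounds for arbitrary sampling patterns}\label{sec:worst}

In this section $\Omega$ is fixed, and expectations refer to the rounding only.

\begin{theorem}\label{thm:worst}
For all sufficiently small $\gamma$, and all $\bA$ and $\Omega$, the $\gamma$-rounding has expected error at most
\begin{equation}\label{eq:round}
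\frac{2}{1+2\gamma}\OPT+\zeta(\gamma)\,|\Omega_0| .
\end{equation}
If every row, or every column, contains at most $\Delta$ observed zeros, then for a suitable $\gamma=\gamma(\Delta)$,
\[
\E\cR\le2-(2-o(1))\frac{\ln\ln\Delta}{\ln\Delta}\qquad\text{as }\Delta\to\infty.
\]
In particular this holds for every sampling pattern with $\Delta=\min(m,n)$.
\end{theorem}

\begin{proof}
Fix an observed entry $(i,j)$ and write
\[
z=z_{ij},\qquad s=\tfrac12(1+\ip{p_i}{p_j})=2z-b_i-b_j .
\]
A random halfspace contains both $p_i$ and $p_j$ with probability $\pi^{-1}\arcsin\sqrt s$. This is at most $\sqrt s/2$, and at least $\frac16$ when $s\ge\frac14$.

\emph{Ones.} We show that the entry is missed with probability at most $2(1-z)/(1+2\gamma)$. This is trivial if $z<\frac12-\gamma$. If $b=\min(b_i,b_j)>2\gamma$, the probability is at most
\[
(1-3b)_+\le(1-b)(1-2b)\le2(1-2\gamma)(1-z),
\]
which suffices. Otherwise the entry is critical, and $s\ge z\ge\frac14$. If both lines are tested against $g_0$, then $\ip{p_i}{p_j}=2s-1\ge1-12\gamma$. Both pass whenever $\ip{g_0}{p_i}\ge\tau/(1-12\gamma)$ and $g_0$ has nonnegative inner product with the component of $p_j$ orthogonal to $p_i$. This has probability at least $7\cdot6^4\gamma$, and the same bound holds if only one line is tested. So $\Prob(i,j\in I)\ge7\gamma$. As $z\le\frac12+2\gamma$, the entry is missed with probability at most
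\[
1-7\gamma(1-3\gamma)\le1-6\gamma\le\frac{1-4\gamma}{1+2\gamma}\le\frac{2(1-z)}{1+2\gamma}.
\]

\emph{Zeros.} Suppose by symmetry that $b_i\ge b_j$. There are three ways to cover the entry.

Case (i): $\theta<b_j$. This has probability at most $3(b_j)_+\le\frac32z$.

Case (ii): $\gamma\le\theta<b_i$ and $j\in I$. Then $j$ is active, so $b_i-\gamma\le b_i+b_j\le z$. Since $\Prob(j\in I)\le\frac1{16}$, the probability is at most $\frac3{16}z$.

Case (iii): $i,j\in I$. Both lines are active, so $s\le2z+2\gamma$. If $z\ge\gamma$, the probability is at most $s^2/16\le z/4$. If $z<\gamma$, then $b_i,b_j\le2\gamma$, and we must have $\ip{g_0}{p_i+p_j}\ge2\tau$. As $\|p_i+p_j\|^2=4s$, the probability is at most $\exp(-\tau^2/(4z+4\gamma))$. For $\gamma^2\le z<\gamma$ and small $\gamma$ this is at most $\gamma^2/4\le z/4$. For $z<\gamma^2$ it is at most $\zeta(\gamma)$.

Since $\frac32+\frac3{16}+\frac14=\frac{31}{16}\le2/(1+2\gamma)$, summing over $\Omega$ gives \eqref{eq:round}, even with $|\Omega_0|$ replaced by the number of observed zeros between active lines.

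Each critical one contributes at least $\frac13$ to the semidefinite objective. There are thus at most $3\OPT$ active rows and at most $3\OPT$ active columns. Under the hypothesis on $\Delta$ we obtain $\E\cR\le2/(1+2\gamma)+3\Delta\zeta(\gamma)$. Fix $\sigma\in(0,1)$ and take $\gamma=(1-\sigma)\ln\ln\Delta/(2\ln\Delta)$. Then $\zeta(\gamma)=\Delta^{-(1+o(1))/(1-\sigma)}\le\Delta^{-1-\sigma}$ for large $\Delta$, so $\E\cR\le2-(4-o(1))\gamma$. Letting $\sigma\to0$ slowly completes the proof.
\end{proof}

\subsection{Sharpness of Theorem~\ref{thm:worst}}\label{sec:sharp}

We use two results on minimum vertex cover. Approximating it within any constant below $2$ is Unique-Games-hard \cite{KR}. On graphs of maximum degree $\Delta$, so is approximating it within $2-(2+o(1))\ln\ln\Delta/\ln\Delta$ \cite{AKS}. Recent preprints prove the Unique Games Conjecture and the NP-hardness version of the first statement \cite{OAI}.

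\begin{theorem}\label{thm:hard}
Both hardness results hold for Problem \eqref{eq:problem}, the second for patterns with at most $\Delta$ observed zeros in each line.
\end{theorem}

\begin{proof}
Given a graph, let $\bA$ be the identity matrix on its vertices. Observe the diagonal, and for each edge $ij$ at least one of $(i,j)$ and $(j,i)$. If $S$ is the complement of a vertex cover, the error of $S\times S$ is the size of that cover. Conversely, given $S\times T$, take the vertices outside $S\cap T$ and one end of each edge inside $S\cap T$. This is a vertex cover whose size is at most the error of the tile. The reduction therefore preserves approximation ratios.
\end{proof}

The LP of \cite{BT} does not achieve the bounds of the next section. It returns a pair $(S,T)$ maximising half the number of observed ones in the rows $S$, plus half the number in the columns $T$, minus $e_0(S,T)$. Let $\bA$ be fully observed and block diagonal, with a $t\times t$ block of ones and an identity block of order $t^2+1$. A tile meeting the first block scores at most $t^2$, whereas taking all rows and no columns scores $t^2+\frac12$. The returned tile thus misses the first block and has error at least $2t^2$, although $\OPT\le t^2+1$.

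\section{Approximation bounds under random sampling}\label{sec:random}

From now on $\bA\ne\mathbf 0$ is fixed, and $\Omega$ contains each position independently with probability $\rho\in(0,1]$. Put
\[
W=\E|\Omega_1|=\rho\|\bA\|_0,\qquad\text{so that}\qquad\kappa=\rho W\le W.
\]
For small $\kappa$, the tile of all live lines is nearly optimal. For large $\kappa$, we show that star rounding is nearly optimal when $L\le\lambda_0W$, and that the enumeration is nearly optimal otherwise. For the remaining $\kappa$, the core contains few enough zeros to apply Theorem~\ref{thm:worst}. The main difficulty is that the core depends on the sample and may be tiny compared with the matrix. We handle this by showing that few entries influence it.

A \emph{conflict} consists of an observed zero $(i,j)$, an observed one in row $i$ and an observed one in column $j$. Every tile errs on some entry of each conflict. In the lemmas below, quotients $0/0$ other than $\cR$ are read as $0$.

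\subsection{Sampling below the window}

\begin{lemma}\label{lem:sub}
Algorithm~\ref{alg} satisfies $\E\cR\le1+8\kappa$.
\end{lemma}

\begin{proof}
Condition on $\Omega_1$ and fix an observed one $f(a)$ in each live line $a$. Let $Z$ be the number of observed zeros between live lines, which is the error of the tile in step~2. Each such zero $e=(i,j)$ gives the conflict $\{f(i),e,f(j)\}$. Call another zero of $\bA$ between live lines a \emph{neighbour} of $e$ if it shares a line with $f(i)$ or $f(j)$. There are at most $4|\Omega_1|$ neighbours.

Suppose $Z'$ of the $Z$ zeros have an observed neighbour. The others give disjoint conflicts, so $\OPT\ge Z-Z'$. Together with $\cR\le2$, this yields $\cR\le1+2Z'/Z$. Let $\xi_e$ be the indicator of $e\in\Omega$. Observing $e'\ne e$ can only increase $Z$, so $\E[\xi_e\xi_{e'}/Z]\le\rho\,\E[\xi_e/Z]$. Summing over $e$ and its neighbours gives $\E[Z'/Z\mid\Omega_1]\le4\rho|\Omega_1|$, whose mean is $4\kappa$.
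\end{proof}

\subsection{Stability of the core}

For $e\in\Omega$ write $x^e=x(\Omega\setminus e)$.

\begin{lemma}\label{lem:stable}
For every $\Omega$, (a) at most $15L$ observed zeros $e$ have $x^e\ne x$, and (b) at most $18L$ observed ones $e$ lie in a line $a$ with $x^e_a=\frac12$.
\end{lemma}

\begin{proof}
For any $y\in[0,1]^{m+n}$, the values $\ell_e(y)$ sum to at least $1$ on each conflict. Conversely, suppose numbers $u_e\ge0$ have this property. Let $y_a$ be the maximum of $(1-u_f)_+$ over the observed ones $f$ in line $a$, or $0$ if there are none. Then $\ell_e(y)\le u_e$ for all $e\in\Omega$. Hence $L$ is the fractional covering number of the conflicts.

By LP duality there is a fractional packing of conflicts of total weight $L$. Let $w_e\in[0,1]$ be the load it places on $e$. Then
\begin{equation}\label{eq:dual}
\sum_{e\in\Omega_0}w_e=L,\qquad\sum_{e\in\Omega_1}w_e=2L,\qquad\sum_{e\in\Omega}w_e\ell_e(y)\ge L\quad\text{for all }y.
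\end{equation}
The set $H=\{e\in\Omega:w_e\ge\frac13\}$ contains at most $3L$ zeros and $6L$ ones. Let $U$ be the set of lines containing a one of $H$, so that $|U|\le12L$.

Let $e\in\Omega\setminus H$. By \eqref{eq:dual}, $L\ge L(\Omega\setminus e)\ge L-w_e$. Both optimal values are half-integers, so they are equal. Thus $x$ is also optimal for $\Omega\setminus e$, and $x^e\le x$ lexicographically. Moreover, \eqref{eq:dual} gives $\sum_{f\ne e}(1-w_f)\ell_f(x^e)\le w_e<\frac13$. By half-integrality,
\begin{equation}\label{eq:slack}
\ell_f(x^e)=0\qquad\text{for all }f\in\Omega\setminus H,\ f\ne e.
\end{equation}
Likewise $\ell_f(x)=0$ for all $f\in\Omega\setminus H$.

(b) Suppose $e\notin H$ is a one in a line $a$ with $x^e_a=\frac12$. By Lemma~\ref{lem:lp}(b) for $\Omega\setminus e$, this line contains another observed one. By \eqref{eq:slack}, all its other observed ones lie in $H$. So $a\in U$, and $a$ determines $e$. Adding the ones of $H$ gives at most $12L+6L$ entries.

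(a) If $e\notin H$ is a zero, then $x^e-x$ is supported on $U$. Indeed, a line outside $U$ either is not live, and has value $0$ in both vectors, or contains an observed one outside $H$, and has value $1$ in both. Suppose more than $|U|$ such zeros have $x^e\ne x$. Their differences $x^e-x$ are linearly dependent and all lexicographically negative. There are therefore disjoint nonempty sets $P,P'$ of these zeros, and coefficients $\mu_e>0$ of sum at most $1$, such that
\[
y:=x+\sum_{e\in P}\mu_e(x^e-x)=x+\sum_{e\in P'}\mu_e(x^e-x).
\]
Both expressions are convex combinations. Each $f\in\Omega\setminus H$ is absent from $P$ or from $P'$, so $\ell_f(y)=0$ by \eqref{eq:slack} and convexity. Convexity also gives $\sum_{f\in H}\ell_f(y)\le L$. So $y$ is a minimiser lexicographically smaller than $x$, a contradiction. Adding the zeros of $H$ gives at most $12L+3L$ entries.
\end{proof}

Let $D=D(\Omega)$ be the set of positions, \emph{observed or not}, which lie in $(R\times C_1)\cup(R_1\times C)$ or are ones of $\bA$ in a core line.

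\begin{lemma}\label{lem:loo}
We have $\E[\rho|D|/L]\le107$ and $\E[e_0(R,C)/L]\le15+2\kappa$.
\end{lemma}

\begin{proof}
The event $e\in\Omega$ is independent of $\Omega\setminus e$. Hence, for any function $\psi$,
\begin{equation}\label{eq:loo}
\E\sum_{e\in\Omega}\psi(e,\Omega\setminus e)=\rho\sum_e\E\,\psi(e,\Omega\setminus e).
\end{equation}

First take $\psi(e,\Omega)=\mathbf 1[e\in D(\Omega)]/L(\Omega)$. Every $e\in D$ has $\ell_e(x)\ge\frac12$, so $|D\cap\Omega|\le2L$. An entry $e\in\Omega$ with $e\in D(\Omega\setminus e)$ is either counted in Lemma~\ref{lem:stable} or lies in $D\cap\Omega$. There are at most $35L$ such entries, and each has $L(\Omega\setminus e)\ge\max(\frac12,L-1)\ge L/3$. So the left side of \eqref{eq:loo} is at most $105$. The right side is at least $\E[\rho|D\setminus\Omega|/L]$, and the first bound follows.

Now let $\psi(e,\Omega)$ equal $1/L$ if $e$ is a zero of $\bA$ in $R\times C$, and $0$ otherwise. Observing such a zero changes neither $x$ nor $L$, because $\ell_e(x)=0$. Hence $\psi(e,\Omega\setminus e)\le\psi(e,\Omega)$. By Lemma~\ref{lem:stable}(a) and \eqref{eq:loo},
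\[
\E[e_0(R,C)/L]\le15+\E\big[\rho|R||C|/L\big]\le15+2\rho\,\E|\Omega_1|,
\]
where we used $|R|\le2L$ and $|C|\le|\Omega_1|$.
\end{proof}

\subsection{Sampling above the window: small optima}

We call $\Omega$ \emph{typical} if $W/2\le|\Omega_1|\le2W$ and every tile $S\times T$ of live lines satisfies
\begin{align}
e_0(S,T)\le2W\ &\Longrightarrow\ \rho|S||T|\le10W,\label{eq:typ1}\\
e_1(S,T)\ge W/4\ &\Longrightarrow\ \max\{|S|,|T|,\rho|S||T|\}\ge W/100.\label{eq:typ2}
\end{align}

\begin{lemma}\label{lem:typ}
The sample is typical with probability at least $1-4\ee^{-W/20}$.
\end{lemma}

\begin{proof}
By Chernoff's inequality, each bound on $|\Omega_1|$ fails with probability at most $\ee^{-W/8}$.

For \eqref{eq:typ1}, condition on $\Omega_1$ with $|\Omega_1|\le2W$. There are at most $2^{4W}$ tiles of live lines. If $\rho|S||T|>10W$, then $e_0(S,T)$ is binomial with mean above $9W$. It is at most $2W$ with probability at most $\exp(2W-9(1-\ee^{-1})W)$. The union bound gives $\ee^{-0.9W}$.

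Suppose $S\times T$ violates \eqref{eq:typ2}, and choose an observed one in each of its lines. This gives a set of $k\le W/50$ observed ones, which determines the tile up to $4^k$ choices. The tile contains at least $0.23W$ further observed entries, against a mean of at most $W/100$. The probability of a violation is therefore at most
\[
\sum_{k\le W/50}\frac{(4W)^k}{k!}\,\ee^{(\ee-1)W/100-0.23W}\le(200\ee)^{W/50}\ee^{-0.21W}\le\ee^{-W/20}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:small}
Let $\kappa\ge\kappa_0(\epsilon)$, with parameters as in \eqref{eq:par}. Outside an event of probability $2\alpha$, the following holds. If $\Omega$ is typical and $0<L\le\lambda_0W$, then one of the two star roundings has error at most $\OPT+\alpha L$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:loo}, $\rho|D|\le ML$ except with probability $\alpha$. Assume this, so that $\rho|R||C_1|\le ML$ and $\rho|R_1||C|\le ML$. The tile $R_1\times C_1$ contains at least $W/2-2L\ge W/4$ observed ones, so \eqref{eq:typ2} applies to it. If $|R_1|\ge W/100$, then $|R|\le2L$ gives $\rho|R||C|\le200ML^2/W$, and likewise if $|C_1|\ge W/100$. If $\rho|R_1||C_1|\ge W/100$, we multiply the two inequalities instead. In every case
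\[
\rho|R||C|\le100M^2L^2/W=\alpha BL^2/W .
\]
Since $\kappa\ge16B/\alpha$, we get $|R||C|\le\alpha BL^2/\kappa\le(\alpha L/4)^2$. We treat the case $|C|\le\alpha L/4$; the other is its transpose.

Put $N=\lceil\alpha L\rceil$ and $\lambda=L/W$. We are done unless star rounding ignores at least $N$ entries. In that case some set $R'$ of at most $N$ rows, each containing an ignored entry, accounts for at least $N$ of them. Thus $R'$ and $C$ are sets of live lines such that
\begin{itemize}
\item $|R'|\le N$, $|C|\le N/4$ and $\rho|R'||C|\le B\lambda N$;
\item the columns of $C$ contain at most $BN/\rho$ ones of $\bA$;
\item $R'\times C$ contains at least $N+|R'|$ observed entries.
\end{itemize}
For each fixed value of $L$, we bound the probability that \emph{any} pair of sets of live lines has these properties.

Choose an observed one, which we call a witness, in each of the $t=|C|$ columns. In each row of $R'$ not yet containing a witness, choose another observed one as its witness. Say $k_1$ of these lie in columns of $C$ and $k_2$ do not. The witnesses determine $C$, and determine $R'$ up to $2^t$ choices. At most $t+k_1$ of them lie in $R'\times C$, so this tile contains $q=N+k_2-t$ further observed entries. All the chosen entries are distinct. The expected number of such configurations is therefore at most
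\[
\frac{(2W)^t}{t!}\cdot\frac{(BN)^{k_1}}{k_1!}\cdot\frac{W^{k_2}}{k_2!}\cdot\frac{(B\lambda N)^q}{q!}.
\]
Using $2W\le BN/\lambda$ and $N^k/k!\le\ee^N$, we bound this by
\[
\ee^{4N}B^{N+k_1+2k_2}\lambda^{N-2t}\le\big(\ee^4B^3\sqrt{\lambda_0}\big)^N .
\]
There are at most $(N+1)^3\le8^N$ triples $(t,k_1,k_2)$, and at most $B$ half-integers $L$ for each $N$. Including the transposed case, the total probability is at most
$2B\sum_{N\ge1}(8\ee^4B^3\sqrt{\lambda_0})^N\le\alpha$.
\end{proof}

\subsection{Sampling above the window: large optima}

For a set $T$ of columns, let $Y_i$ and $Z_i$ count the observed ones and zeros of row $i$ in $T$. The best tile with column set $T$ has error $|\Omega_1|-F(T)$, where $F(T)=\sum_i(Y_i-Z_i)_+$. Define the deterministic functions
\[
\bar F(T)=\E F(T),\qquad y(T)=\rho\bA\mathbf 1_T,\qquad Q_J=\rho^2\bA_J^T\bA_J,
\]
where $\bA_J$ consists of the columns in $J$. A row may have only a few observed entries, so we cannot estimate $y(T)$ itself. The next lemma shows that estimates of the column sums and of $Q_J$ are enough.

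\begin{lemma}\label{lem:smooth}
Let $|T|=|T'|=t\ge1$, and write $y=y(T)$, $y'=y(T')$ and $d=\rho t$. Then
\[
|\bar F(T)-\bar F(T')|\le\Big|\sum_i(y_i-y_i')\Big|+6\sqrt{\frac{W}{1+d}}\;\|y-y'\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\phi(a)$ be the contribution to $\bar F$ of a row with $a$ ones among the $t$ columns. For $a<t$, let $Y\sim\mathrm{Bin}(a,\rho)$ and $Z\sim\mathrm{Bin}(t-1-a,\rho)$ be independent. With $\chi(v)=(v+1)_+-(v-1)_+$ we have
\[
\phi(a+1)-\phi(a)=\rho\,\E\chi(Y-Z).
\]
The number $\chi_0=\E\chi(-Y-Z)\in[0,1]$ does not depend on $a$. The difference $\chi(Y-Z)-\chi(-Y-Z)$ lies in $[0,2]$, and vanishes unless $Y\ge\max(1,Z)$. This event has probability at most $\E Y=\rho a$. For $t\ge2$, Markov's inequality conditional on $Y+Z$ also bounds its probability by $2a/(t-1)\le2\rho(a+1)/d$. Since $\min(1,2/d)\le3/(1+d)$,
\[
|\phi(a+1)-\phi(a)-\rho\chi_0|\le\frac{6\rho^2(a+1)}{1+d}.
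\]
By telescoping, row $i$ contributes $\chi_0(y_i-y_i')$ to $\bar F(T)-\bar F(T')$, up to an error of $6\max(y_i,y'_i)|y_i-y_i'|/(1+d)$. Apply Cauchy--Schwarz with $\sum_i\max(y_i,y_i')^2\le dW$.
\end{proof}

With $\eta=\delta^3$ as in Section~\ref{sec:enum}, call a set $J$ of columns \emph{good} if
\begin{gather*}
\Big|\sum_{j\in J}c_j-\sum_iy_i(J)\Big|\le\eta W,\qquad |F(J)-\bar F(J)|\le2\eta W,\\
\|G_J-Q_J\|_\pm\le13\eta d_JW .
\end{gather*}
Put $\beta=200/\eta^4$ and $K=\{j:c_j\ge\beta\}$.

\begin{lemma}\label{lem:good}
The probability that $|\Omega_1|\le2W$ and some subset of $K$ is not good is at most $3\ee^{-\eta^4W/25}$.
\end{lemma}

\begin{proof}
We use two standard inequalities.
\begin{itemize}
\item If a function $f(\Omega_1)$ changes by at most $1$ when one entry is added, then $\Prob(|f-\E f|\ge u)\le2\exp(-u^2/(2W+2u/3))$ \cite{McD}.
\item If $f\ge0$, each decrement $f(\Omega)-f(\Omega\setminus e)$ lies in $[0,1]$, and the decrements sum to at most $2f(\Omega)$, then $\Prob(|f-\E f|\ge u)\le2\exp(-u^2/(4\E f+4u))$ \cite{MR}.
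\end{itemize}

Fix $J$. We have $F(J)=\sum_{j\in J}c_j-\sum_i\min(Y_i,Z_i)$. Both sums have mean at most $W$ and satisfy the hypotheses of the second inequality. Taking $u=\eta W$ deals with the first two conditions.

For the third, fix $z,z'\in\{\pm1\}^J$. Let $r_i$ be the number of observed ones of row $i$ in $J$, and let $\mu_i\le d_J$ be its mean. If all of them were marked, $G_J$ would have mean $Q_J$. Therefore
\[
|z^T(\E G_J-Q_J)z'|\le\sum_i\E\big[r_i(r_i-1)\mathbf 1[r_i>h_J]\big]\le\sum_i\frac{\mu_i^3}{h_J-1}\le\eta d_JW,
\]
where we used $\E[r_i(r_i-1)(r_i-2)]\le\mu_i^3$. Adding an entry creates at most one mark and removes at most one. It thus changes $z^TG_Jz'$ by at most $4h_J\le12d_J/\eta$. Apply the first inequality to $z^TG_Jz'/(4h_J)$ with $u=\eta^2W$, and take a union bound over $z,z'$. Altogether, $J$ fails to be good with probability at most $6\cdot4^{|J|}\ee^{-\eta^4W/8}$.

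A fixed set $K'$ of at most $2W/\beta$ columns consequently has a subset which is not good with probability at most $q=6\cdot8^{2W/\beta}\ee^{-\eta^4W/8}$. It remains to allow for the randomness of $K$, which has at most $2W/\beta$ elements when $|\Omega_1|\le2W$. Columns belong to $K$ independently, with probabilities
\[
\pi_j\le\frac{\E[c_j(c_j-1)]}{\beta(\beta-1)}\le\Big(\frac{2\,\E c_j}{\beta}\Big)^2 .
\]
The probability in the statement is therefore at most
\[
\sum_{K'}\min\{q,\Prob(K=K')\}\le\sqrt q\sum_{K'}\sqrt{\Prob(K=K')}\le\sqrt q\prod_j(1+\sqrt{\pi_j}).
\]
This is at most $\sqrt q\,\ee^{2W/\beta}\le3\ee^{-\eta^4W/25}$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $\kappa\ge4\cdot10^5\delta^{-26}$. Outside an event of probability $6\ee^{-\eta^4W/25}$, if $\Omega$ is typical then the $\delta$-enumeration on $\bA$ or on $\bA^T$ lists a tile of error at most $\OPT+50\delta W$.
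\end{lemma}

\begin{proof}
Exclude the event of Lemma~\ref{lem:good} and its transpose. Take an optimal tile $S^*\times T^*$ of live lines, and suppose by symmetry that $|T^*|\le|S^*|$. It is no worse than the empty tile, so $e_0(S^*,T^*)\le2W$. By \eqref{eq:typ1},
\[
|T^*|\le\sqrt{10W/\rho}=W\sqrt{10/\kappa}\le\delta W/\beta .
\]
Deleting column $j$ lowers $F$ by at most $c_j$, so $F(T^*\cap K)\ge F(T^*)-\delta W$.

Let $J$ be the longest prefix of the sorted set $K$ with $|T^*\cap J|\ge\delta|J|$, and put $T=T^*\cap J$. Every prefix of $K\setminus J$ has at most a fraction $\delta$ of its columns in $T^*$. As the $c_j$ are nonincreasing, summation by parts gives
\[
\sum_{j\in(T^*\cap K)\setminus J}c_j\le\delta\sum_jc_j\le2\delta W .
\]
Hence $F(T)\ge F(T^*)-3\delta W$. If $T$ is empty we are done, since the empty tile is listed. Otherwise put $d=\rho|T|$, and note that $d_J\le(1+d)/\delta$.

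The matrix $Q_J$ is positive semidefinite with trace at most $\kappa$. The minimiser $Q$ for the prefix $J$ therefore satisfies
\[
\|Q-Q_J\|_\pm\le\|G_J-Q\|_G+\|G_J-Q_J\|_\pm\le3\|G_J-Q_J\|_\pm\le39\eta d_JW .
\]
Let $T'\subseteq J$ be the listed set with the same label sum as $T$, and put $z=\mathbf 1_T-\mathbf 1_{T'}$. Then $|T'|=|T|$, and $|\ip{v_l}{z}|\le\eta$ for $l=1,\dots,k$. Splitting the spectrum of $Q$ at $\eta\kappa$ gives
\[
z^TQz\le\eta^2\kappa+\eta\kappa\|z\|_2^2\le3\eta\kappa|T|=3\eta dW .
\]
Consequently
\[
\|y(T)-y(T')\|_2^2=z^TQ_Jz\le3\eta dW+39\eta d_JW\le42\delta^2(1+d)W .
\]
The sets $T$ and $T'$ are good and have equal sums of $c_j$. So the coordinate sums of $y(T)$ and $y(T')$ differ by at most $2\eta W$. Lemma~\ref{lem:smooth} now gives
\[
F(T')\ge F(T)-6\eta W-6\sqrt{42}\,\delta W\ge F(T^*)-50\delta W.\qedhere
\]
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
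There is an absolute constant $c_0>0$ with the following property. Let $\epsilon\in(0,\frac12]$, let $\bA$ be any binary matrix, and observe its entries independently with any probability $\rho\in(0,1]$. Then Algorithm~\ref{alg} always satisfies $\cR\le2$, and
\begin{enumerate}
\item[(i)] $\E\cR\le1+\epsilon$ if $\rho^2\|\bA\|_0\le\epsilon/8$ or $\rho^2\|\bA\|_0\ge\kappa_0(\epsilon)=\epsilon^{-O(1)}$;
\item[(ii)] $\E\cR\le2-c_0$ in all cases.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lp}(a) gives $\cR\le2$, and also $\cR=1$ when $L=0$.

(i) For $\kappa\le\epsilon/8$ use Lemma~\ref{lem:sub}. Let $\kappa\ge\kappa_0(\epsilon)$ and $\delta=\delta(\epsilon)$. Since $W\ge\kappa$, the exceptional events of Lemmas~\ref{lem:typ} and~\ref{lem:large} have total probability at most $\alpha$. That of Lemma~\ref{lem:small} has probability at most $2\alpha$. Suppose none occurs. If $0<L\le\lambda_0W$, a star rounding has error at most $\OPT+\alpha L$. If $L>\lambda_0W$, the enumeration lists a tile of error at most $\OPT+50\delta W\le\OPT+\alpha L$. So $\cR\le1+\alpha$ with probability at least $1-3\alpha$, and $\E\cR\le1+4\alpha=1+\epsilon$.

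(ii) Let $\kappa_1=\kappa_0(\frac12)$. If $\kappa\ge\kappa_1$, the argument for (i) with $\epsilon=\frac12$ gives $\E\cR\le\frac32$. Suppose $\kappa<\kappa_1$. By Lemma~\ref{lem:lp}(c), the submatrix in step~3 contains an optimal tile. Hence $\OPT$ is the optimum for that submatrix plus the number of observed ones outside it. Each observed zero of the submatrix outside $R\times C$ has $\ell_e(x)\ge\frac12$, so it contains at most $2L+e_0(R,C)$ observed zeros. By \eqref{eq:round}, the bound $L\le\OPT$ and Lemma~\ref{lem:loo},
\[
\E\cR\le\frac{2}{1+2\gamma_0}+(17+2\kappa_1)\,\zeta(\gamma_0).
\]
Since $\zeta(\gamma)=o(\gamma)$, we can fix an absolute constant $\gamma_0\le\frac12$ for which the right side is at most $2-\gamma_0$. Take $c_0=\gamma_0$.
\end{proof}

\subsection{Behaviour inside the window}\label{sec:window}

Let $\bA$ be the $n\times n$ identity and $\rho=\sqrt{\kappa/n}$, with $\kappa$ fixed. Regard the observed diagonal entries, about $\sqrt{\kappa n}$ of them, as vertices. Join $i$ and $j$ if $(i,j)$ or $(j,i)$ is observed. This is an Erd\H{o}s--R\'enyi graph of average degree about $2\kappa$, and by the proof of Theorem~\ref{thm:hard} its minimum vertex cover has size $\OPT$.

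An approximation scheme valid for every $\kappa$ would therefore find nearly maximum independent sets in sparse random graphs. For large degree, known polynomial-time algorithms reach only about half the maximum, and neither local algorithms \cite{RV} nor low-degree polynomials \cite{Wein} can do better. This is evidence, though not a proof, that some window must be excluded in Theorem~\ref{thm:main}(i).

\section{Conclusion and future directions}

For adversarial sampling patterns, the factor $2$ of \cite{BT} can be lowered only by a vanishing amount, which we have determined asymptotically as a function of $\Delta$. Under random sampling it can be lowered by a constant at every rate, and to $1+\epsilon$ away from the single scale $\rho\asymp\|\bA\|_0^{-1/2}$.

The results are theoretical. The constant $c_0$ is small and the enumeration is expensive, and it would be useful to improve both. Theorem~\ref{thm:worst} applies to every rank-one step of TBMC. Theorem~\ref{thm:main} applies only to the first, because later submatrices depend on the sample. Extending it through the recursion remains open.

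\end{document}
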